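# Improving the margin-adaptive oracle inequality: steep margins and Gaussian design

Claude

*Autonomous unpublished manuscript*

We ask whether the convex conjugate of the margin function, which serves as estimation error in the ℓ₁ oracle inequality of [1], gives the best possible rate. In sparse median regression with Gaussian design and a margin of order $x^p$, it does for $p\ge2$. For $1<p<2$ it can be too large by a power of the sample size. We find the minimax rate in this model for a general margin function, up to logarithmic factors and in a polynomial range of the parameters. The rate is attained by estimating the estimation error separately at each candidate function. A discrete example shows that the improvement needs a condition on the design.

Our setting is that of [1]. The observations $X_1,\dots,X_n$ are i.i.d. with law $P$. The loss is $\gamma_f(x)=\gamma(f(x),x)$, with $\gamma$ convex and 1-Lipschitz in its first argument. Write $R(f)=P\gamma_f$ and $R_n(f)=P_n\gamma_f$. Let $f_0$ minimize $R$ over $\Lambda\subset L_1(P)$, and put $\mathcal E(f)=R(f)-R(f_0)$. The norms $\|\cdot\|_1,\|\cdot\|_2$ refer to $P$, and $|\cdot|$ is Euclidean length.

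We are given base functions $\psi=(\psi_1,\dots,\psi_m)^T$, with $m\le n^D$. Let $f_\alpha=\alpha^T\psi$, and suppose $f_\alpha+b\in\Lambda$ for all $\alpha$ and all real $b$. The class $\mathbf F_s$ consists of the $f_\alpha$ with at most $s$ nonzero coefficients. Set
$$L=\sqrt{\log n},\qquad \lambda_n=L/\sqrt n,\qquad \varepsilon_s=s\lambda_n^2 .$$

**Margin condition.** For a convex $G\ge0$ on $[0,\infty)$ with $G(0)=0$,
$$\mathcal E(f)\ge G(\|f-f_0\|_1),\qquad \forall f\in\Lambda .$$
We write $g$ for the right derivative of $G$, and $H(y)=\sup_{x\ge0}\{xy-G(x)\}$.

**Design condition.** There are $K\ge1$ and $0<\sigma\le1$ such that

- $P\exp\{f_\alpha^2/(K\|f_\alpha\|_2)^2\}\le2$ whenever $\|f_\alpha\|_2>0$;
- $\psi(X)$ has the law of $\psi'+\sigma\Sigma^{1/2}Z$, where $\Sigma=P\psi\psi^T$ and $Z$ is standard normal and independent of the random vector $\psi'$.

Every centered Gaussian design qualifies, whatever its covariance. Below, $c$ and $C$ are positive constants depending only on $D,K,\sigma$ and, where it occurs, $p$. We take $n$ larger than a constant of the same kind.

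Let $f^*\in\mathbf F_s$ have approximation error $B^2=\mathcal E(f^*)$. Under its conditions on the base functions, and apart from a term of order $\lambda_n^2$, Theorem 4 of [1] bounds the excess risk of the ℓ₁ estimator by an expression of the form
$$C\{B^2+H(C\sqrt{\varepsilon_s})\}.\tag{1}$$
Under the two conditions above, Theorem 5 replaces (1), up to logarithmic factors outside and inside $H$ and an exponentially small term, by
$$\inf_{\varepsilon_s\le y\le\sqrt{\varepsilon_s}}\ \frac{\varepsilon_s}{y^2}\{B^2+H(y)\}\;+\;H(n^{-1/2}).\tag{2}$$
The bound (1) corresponds to the endpoint $y=\sqrt{\varepsilon_s}$. Theorem 8 gives a lower bound of the form (2) for median regression, and Corollary 9 removes the logarithmic gaps for power margins in a range of $s$ and $B$.

Bounds of type (1) are also in [2] and [9]. It is noted in [3] that the optimality of such remainders is unknown for general convex margins. In the related problem of private stochastic convex optimization, the lower bound of [4] for growth exponents below two is one-dimensional. Singular noise densities are classically known to allow faster rates [10]. For independent noise with an atom at zero, exact recovery needs fewer observations than known efficient methods use [8], and [7] proves a barrier for convex M-estimators in a related planted model. Our upper bound assumes no noise model, only the margin condition, and it allows $B>0$.

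It helps to view the loss as an average of absolute losses. Let $\gamma'$ be the right derivative, and define $Y\in[-\infty,\infty]$ by $\mathbb P(Y\le u\mid X)=(1+\gamma'(u,X))/2$. Then
$$\gamma(u,X)-\gamma(\tilde u,X)=\mathbb E\big(|u-Y|-|\tilde u-Y|\ \big|\ X\big),$$
with the limiting value when $Y=\pm\infty$. We measure curvature by the second difference
$$J(f,b)=R(f+b)+R(f-b)-2R(f)=2\int_0^b\mathbb P(|Y-f(X)|\le v)\,dv.\tag{3}$$
Let $J_n$ be the second difference of $R_n$, and let $\Delta_n(f,\tilde f)=|(R_n-R)(f)-(R_n-R)(\tilde f)|$. The first lemma is standard. It says that slopes are estimated with precision $\sqrt{\varepsilon_s}$, whereas $J/b$ is estimated, up to a factor two, with precision $\varepsilon_s$.

**Lemma 1.** *Assume the design condition. There is a constant $C_0\ge1$ such that, with probability at least $1-n^{-3}$, the following hold for all $s\le n$.*

*(a) If the supports of $\alpha$ and $\tilde\alpha$ together have at most $3s$ elements, then $\Delta_n(f_\alpha,f_{\tilde\alpha})\le C_0\sqrt{\varepsilon_s}\|f_\alpha-f_{\tilde\alpha}\|_2$. Also, $\big|P_n|f|-\|f\|_1\big|\le C_0\sqrt{\varepsilon_s}\|f\|_2$ on $\mathbf F_{3s}$.*

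*(b) For $f\in\mathbf F_s$ and $b>0$, each of $J(f,b)$ and $J_n(f,b)$ is at most twice the other plus $C_0\varepsilon_sb$.*

*Proof.* (a) Let $V$ be the span of at most $3s$ base functions, and fix $\tilde f\in V$ with $\|\tilde f\|_2=1$. By Sauer's lemma, the indicators $1\{Y_i\le f(X_i)\}$, $f\in V$, form at most $(n+1)^{3s}$ patterns. Jensen's inequality over the $Y_i$, followed by symmetrization, gives for $x>0$
$$\mathbb E\exp\Big\{xn\sup_{f\in V}\big|(P_n-P)\big(\gamma'(f,\cdot)\tilde f\big)\big|\Big\}\le2(n+1)^{3s}e^{Cnx^2}.$$
Apply Chernoff's bound. Take a union over $s$, over $V$, and over a $1/2$-net of the unit sphere of $V$. Integrating along segments gives the first claim. The second is the same statement for the loss $|f|$.

(b) The sets $\{|Y-f(X)|\le v\}$, with $f\in\mathbf F_s$ and $v\ge0$, pick out at most $S=n^{Cs}$ subsets of any $2n$ points. By [6, Theorem 5.1], each of $P-P_n\le x\sqrt P$ and $P_n-P\le x\sqrt{P_n}$ holds on all these sets with probability at least $1-4Se^{-nx^2/4}$. So with probability at least $1-n^{-6}$, we have $P\le2P_n+C\varepsilon_s$ and $P_n\le2P+C\varepsilon_s$ on all of them. By Markov's inequality, outside an event of probability $n^{-5}$, this has conditional probability at least $1-1/n$ given the $X_i$. Take conditional expectations and integrate over $v$ as in (3). ∎

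We will also use the following consequence of $xy\le G(x)+H(y)$ and the margin condition. For $\zeta,\pi\ge0$,
$$\mathcal E(f)\le B^2+\tfrac\zeta2\|f-f^*\|_1+\pi\quad\Longrightarrow\quad\mathcal E(f)\le3B^2+2H(\zeta)+2\pi.\tag{4}$$
The design condition gives $\|f_\alpha\|_1\ge\frac34\sigma\|f_\alpha\|_2$. Hence Lemma 1 and (4) show that an empirical risk minimizer over $\mathbf F_s$ satisfies (1).

To go further, we show that only few well separated functions can be both nearly stationary and highly curved. The idea is akin to the use of anti-concentration in list-decodable regression [11]. We start with a familiar radius-decrement argument.

**Elementary lemma 2.** *Let $0<\eta<1$. Let $Q\subset\mathbb R^m$ have all pairwise distances in $[\rho,4\rho]$, and suppose $\log\#Q>(64\eta^{-2}+2)\log(4N)$. Then there are $v_0\in\mathbb R^m$ and $v_1,\dots,v_N\in Q$ such that the vectors $v_j-v_0$ have lengths in $[\rho/2,4\rho]$ and pairwise cosines in $[-\eta,\eta]$.*

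*Proof.* Suppose not. Let $Q'\subset Q$ have at least two points and lie in a ball with center $v_0$ and radius $r\le4\rho$. At most one of its points is closer than $\rho/2$ to $v_0$. Among the others, take a maximal family with pairwise cosines in $[-\eta,\eta]$. It has fewer than $N$ members.

By maximality, some unit vector $e$ satisfies $\langle v-v_0,e\rangle\ge\eta\rho/2$ for at least $\#Q'/(4N)$ points $v\in Q'$. These points lie in the ball with center $v_0+\eta\rho e/2$ and squared radius $r^2-\eta^2\rho^2/4$. Starting from $Q$, we can repeat this step more than $64\eta^{-2}$ times, which is impossible. ∎

The next lemma is the main step. If many nearly independent Gaussian variables fall close to a point, then many pairs of them straddle it. This holds even for a point chosen after seeing the variables.

**Lemma 3.** *Let $N=4n^3$, $\eta=1/(50L^4)$, $\theta=L^{-2}$ and $n^{-2}\le\beta\le1/L$. Let $U_j=a_j+\tau_j\langle e_j,Z\rangle$, $j\le N$, where $Z$ is standard normal, $a_j\in\mathbb R$, $\tau_j\in[1/2,4]$, and the $e_j$ are unit vectors with pairwise inner products in $[-\eta,\eta]$. Put*
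$$A_{ij}(u)=\min\{\theta|U_i-U_j|,\ |U_i-u|,\ |U_j-u|\}$$
*if $u$ lies between $U_i$ and $U_j$, and $A_{ij}(u)=0$ otherwise. With probability at least $1-n^{-2}$,*
$$\frac{\#\{j:|U_j-u|\le\beta\}}N\le\frac{C\beta}{\theta N^2}\sum_{i,j}A_{ij}(u)+n^{-2},\qquad\forall u\in\mathbb R .$$

*Proof.* Let $Z_j=\langle e_j,Z\rangle$ and $k=\lceil L^2\rceil$. Write $\varphi$ and $\bar\Phi$ for the standard normal density and tail. The covariance matrix of at most $k$ of the $Z_j$ has its eigenvalues within $\delta=k\eta\le1/(25L^2)$ of one. Their joint density is therefore at most
$$\prod_j2\varphi\big(x_j/\sqrt{1+\delta}\big).\tag{5}$$
Recall that $\bar\Phi(x)\asymp\varphi(x)/(1+x)$ for $x\ge0$. On $[0,7L]$, both $\varphi$ and $\bar\Phi$ change by a bounded factor under a shift of order $1/L$. Division by $\sqrt{1+\delta}$ is such a shift.

We first show that, for a fixed index set $I$ and fixed $x_j\in[0,6L]$, with probability at least $1-n^{-10}$,
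$$\#\{j\in I:Z_j\ge x_j\}\ge c\sum_{j\in I}\bar\Phi(x_j)-50L^4.\tag{6}$$
Let $S(Z)=\#\{j\in I:Z_j\ge x_j+1/L\}$. Then $\mathbb ES\ge c\sum_I\bar\Phi(x_j)$, and we may assume $\mathbb ES\ge1$. By (5), $\mathbb ES^2\le C(\mathbb ES)^2$. The Paley–Zygmund inequality gives $\mathbb P(S\ge\mathbb ES/2)\ge c$.

By Gaussian isoperimetry, with probability at least $1-n^{-10}$ there is a $Z'$ with $|Z'-Z|\le5L$ and $S(Z')\ge\mathbb ES/2$. Suppose $l$ indices satisfy $\langle e_j,Z'-Z\rangle\ge1/L$. Summing over them gives $l/L\le5L\sqrt{l+l^2\eta}$, so $l\le50L^4$. This proves (6).

Now fix $u_0\in\beta\mathbb Z$, and put
$$z_j=(u_0-a_j)/\tau_j,\qquad I=\{j:|z_j|\le5L\},\qquad M=\sum_{j\in I}\varphi(z_j).$$
Suppose $I\neq\emptyset$, and let $T=\#\{j\in I:|U_j-u_0|\le2\beta\}$. By (5), $\mathbb E\binom Tk\le(C\beta M)^k/k!$. So with probability at least $1-n^{-10}$,
$$T\le k+C\beta M.\tag{7}$$

Order the indices by $|z_j|$ and split them into a near half and a far half. Let $z_*$ be the minimum of $5L$ and the values $|z_i|$ in the far half. The near indices in $I$ have $|z_j|\le z_*$, and they contribute at least $M/2$ to $M$. By symmetry, we may assume that at least $N/4$ far indices have $z_i\ge z_*$.

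Apply (6) to the events $-Z_i\ge4$ for these far indices, and to the events $Z_j\ge|z_j|+4/L$ for the near indices in $I$. We obtain

- at least $cN$ indices $i$ with $U_i\le u_0-2-z_*/2$;
- at least $cM/(1+z_*)-50L^4$ indices $j$ with $U_j\ge u_0+2/L$.

For each such pair and each $u$ with $|u-u_0|\le\beta$, we have $A_{ij}(u)\ge\theta(1+z_*)/6$. Hence
$$\sum_{i,j}A_{ij}(u)\ge cN\theta(M-CL^5).\tag{8}$$

At most $N(40Ln^2+1)\le n^6$ grid points have $I\ne\emptyset$, so (7) and (8) hold at all of them with probability at least $1-3n^{-4}$. With probability at least $1-8n^{-5}$, all $|Z_j|\le4L$. In that case, at every grid point, no $j\notin I$ has $|U_j-u_0|\le2\beta$. Combining (7) and (8) at the grid point nearest to $u$ finishes the proof. ∎

We now define the estimator. Let $\kappa=4C_0/\sigma$. The models are indexed by triples $(s,y,t)$, where $y$ and $t$ are integer powers of two with
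$$\kappa^2\varepsilon_s\le y\le1,\qquad 2^{-n}\le t\le2^{n+1}.$$
There are at most $n^3$ triples. The model $\hat{\mathbf F}(s,y,t)$ consists of the $f\in\mathbf F_s$ with $P_n|f|\le2^{n+1}$ that pass two tests:
$$J_n(f,t/y)\ge t,$$
$$R_n(f+\tilde f)\ge R_n(f)-\kappa\sqrt{\varepsilon_s}\,P_n|\tilde f|-t,\qquad\forall\tilde f\in\mathbf F_{2s}.$$
Its penalty is
$$\mathrm{pen}(s,y,t)=C_0C_1\big(\log n+\varepsilon_s/y^2\big)\,t,$$
with $C_1$ from Lemma 4. The first test certifies curvature $y^2/t$ at $f$, so the term $\varepsilon_st/y^2$ is complexity divided by observed curvature.

Let $\hat f_n$ minimize $R_n(f)+\mathrm{pen}(s,y,t)$ over all triples and all $f\in\hat{\mathbf F}(s,y,t)$. If every model is empty, put $\hat f_n=0$. The estimator uses $D,K,\sigma$, but neither $G$ nor $\Sigma$ nor the sparsity. We make no claim of computational efficiency.

The theoretical counterpart $\mathbf F(s,y,t)$ is the compact set of $f\in\mathbf F_s$ with $\|f\|_2\le2^{n+2}/\sigma$, $J(f,t/y)\ge t/4$ and
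$$R(f+\tilde f)\ge R(f)-3\kappa\sqrt{\varepsilon_s}\|\tilde f\|_2-t,\qquad\forall\tilde f\in\mathbf F_{2s}.\tag{9}$$

**Lemma 4.** *Assume the design condition. For a sufficiently large constant $C_1$, let*
$$r=C_1\big(\log n+\varepsilon_s/y^2\big)\,t/\sqrt{\varepsilon_s}.$$
*For $\rho\ge r$, a subset of $\mathbf F(s,y,t)$ with all pairwise $L_2$ distances in $[\rho,4\rho]$ has at most $e^\ell$ elements, where $\ell=C\log^5n$.*

The bound does not depend on $s$.

*Proof.* Suppose there are more. Apply Lemma 2 to the vectors $\Sigma^{1/2}\alpha$, with $N$ and $\eta$ as in Lemma 3. We get a center $v_0$ and functions $f_1,\dots,f_N$.

Represent $\psi$ as in the design condition. Given $\psi'$, the variables $(f_j-\sigma\langle v_0,Z\rangle)/(\sigma\rho)$ have the form required in Lemma 3. The conclusion of that lemma is unchanged by a common translation of the $U_j$. It therefore holds for $U_j=f_j(X)/(\sigma\rho)$.

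Let $b=t/y$ and $\beta=\max\{b/(\sigma\rho),n^{-2}\}$. Since $r\ge2C_1Lb$, we have $\beta\le1/L$. By (3), $\mathbb P(|Y-f_j(X)|\le b)\ge y/8$. Substitute $u=Y/(\sigma\rho)$ in Lemma 3 and take expectations:
$$y/8\le\frac{C\beta}\theta\max_{i,j}\mathbb EA_{ij}(u)+2n^{-2}.$$
Put $\tilde f=\theta(f_i-f_j)$. Checking the possible positions of $Y$ shows that
$$2\sigma\rho A_{ij}(u)=|f_i-Y|+|f_j-Y|-|f_i-\tilde f-Y|-|f_j+\tilde f-Y| .$$
By (9), the expectation of the right side is at most $24\kappa\theta\sqrt{\varepsilon_s}\rho+2t$. Also $t\le\theta\sqrt{\varepsilon_s}\rho$. Thus $y\le C\beta\sqrt{\varepsilon_s}+16n^{-2}$.

As $y\ge1/n$ and $\varepsilon_s\le1$, it follows that $y\le Cb\sqrt{\varepsilon_s}/\rho$. That is, $\rho\le C\sqrt{\varepsilon_s}\,t/y^2$, with $C$ independent of $C_1$. For large $C_1$ this contradicts $\rho\ge r$. ∎

**Theorem 5.** *Assume the margin condition and the design condition. Let $f^*\in\mathbf F_s$ with $\|f^*\|_2\le2^n$, put $B^2=\mathcal E(f^*)$, and let $6\kappa^2\varepsilon_s\le y\le1$. With probability at least $1-n^{-2}$,*
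$$\mathcal E(\hat f_n)\le C\Big(\log n+\frac{\varepsilon_s}{y^2}\Big)\big\{B^2+H(y)+2^{-n}\big\}+2H\big(C\lambda_n\log^2n\big).$$

*Proof.* We work on the event of Lemma 1. For any triple $(s',y',t')$, the choice of $\kappa$ gives $\frac\sigma2\|f\|_2\le P_n|f|\le2\|f\|_2$ on $\mathbf F_{2s'}$, and $C_0\varepsilon_{s'}t'/y'\le t'/2$. So $\hat{\mathbf F}(s',y',t')\subset\mathbf F(s',y',t')$.

We claim that, outside a further event of probability $n^{-3}$, for all triples and all $f\in\mathbf F(s',y',t')$,
$$\Delta_n(f,f^*)\le C\sqrt{\ell/n}\,\|f-f^*\|_2+\mathrm{pen}(s',y',t').\tag{10}$$
Fix a triple with nonempty $\mathbf F(s',y',t')$, and let $f_1$ be an element of this set nearest to $f^*$. Let $\mathcal N$ be a maximal $r$-separated subset containing $f_1$. Put $\bar f=f_1$ if $\|f-f_1\|_2\le r$. Otherwise let $\bar f\in\mathcal N$ be within $r$ of $f$. Then $\|\bar f-f_1\|_2\le4\|f-f^*\|_2$, and Lemma 1(a) gives
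$$\Delta_n(f,\bar f)\le C_0\sqrt{\varepsilon_{s'}}\,r=\mathrm{pen}(s',y',t').$$

For $k\ge1$, let $\mathcal N_k$ be the part of $\mathcal N$ within $2^kr$ of $f_1$. Iterating Lemma 4 covers $\mathcal N_k$ by $e^{\ell(k-j)}$ balls of radius $2^jr$, for $0\le j<k$, and gives $\#\mathcal N_k\le e^{\ell k}$. So its entropy integral is at most $C\sqrt\ell\,2^kr$.

The process $\sqrt n(R_n-R)$ has sub-Gaussian increments in $\|\cdot\|_2$. By Dudley's inequality [13, Theorem 8.1.6], with probability at least $1-2e^{-x^2}$,
$$\max_{\bar f\in\mathcal N_k}\Delta_n(\bar f,f_1)\le C2^kr(\sqrt\ell+x)/\sqrt n .$$
With the same probability, $\Delta_n(f_1,f^*)\le Cx\|f_1-f^*\|_2/\sqrt n$. Take $x=3L$, and a union over the triples and the at most $Cn$ relevant values of $k$. Every $\bar f\ne f_1$ is at distance at least $r$ from $f_1$, so (10) follows.

Now let $t_0=B^2+H(y)+2^{-n}$. If $t_0>2^n$, the theorem follows from the Lipschitz property and $\|\hat f_n\|_2\le2^{n+2}/\sigma$. Otherwise choose powers of two $y^*\in(y/6,y/3]$ and $t\in[t_0,2t_0)$, and put $b=t/y^*$.

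The distances of $f^*+b$ and $f^*-b$ to $f_0$ add up to at least $2b$. By the margin condition and convexity of $G$,
$$J(f^*,b)\ge2G(b)-2B^2\ge2\{yb-H(y)-B^2\}\ge4t .$$
Also $R(f^*+\tilde f)\ge R(f_0)\ge R(f^*)-t$ for all $\tilde f\in\mathbf F_{2s}$. Lemma 1 therefore shows that $f^*\in\hat{\mathbf F}(s,y^*,t)$. The definition of $\hat f_n$ and (10) give
$$\mathcal E(\hat f_n)\le B^2+C\lambda_n\log^2n\,\|\hat f_n-f^*\|_1+\mathrm{pen}(s,y^*,t).$$
Apply (4). ∎

We turn to lower bounds. From here on $Y$ is an observed response, $\gamma_f=|Y-f|$, and $\Lambda$ consists of all integrable functions of the covariate. The Lipschitz property then forces $g\le1$, and we normalize slightly further.

**Normalization.** We have $g\le1/2$, $H(1/4)\le1$ and $0\le B\le1$.

Directly from the definition of $H$,
$$g(v)\ge y\quad\Longrightarrow\quad H(y)\le yv.\tag{11}$$

**Elementary lemma 6.** *Let $0<\tau\le1/4$. Suppose that, given the covariate, $Y$ takes two values, with probabilities $(1\pm\tau)/2$. Suppose the mean distance between these values is at most $H(\tau)/(2\tau)$. Then $f_0$ is the more likely value, $\mathcal E(f)\ge\tau\|f-f_0\|_1$, and the margin condition holds.*

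*Proof.* Let $d=\|f-f_0\|_1$. The conditional risk has slope $\tau$ between the two values and slope one outside. So $\mathcal E(f)\ge\max\{\tau d,\ d-H(\tau)/(2\tau)\}$. For $d\le H(\tau)/\tau$, (11) gives $\tau d\ge G(d)$. For larger $d$, the second term is at least $d/2\ge G(d)$. ∎

Let $\mathcal P$ be the class of laws for which the covariate is $\psi\sim N(0,I_m)$, the margin condition holds with $G$, and some $f^*\in\mathbf F_s$ with $\|f^*\|_2\le2^n$ has $\mathcal E(f^*)\le B^2$. The minimax excess risk is
$$\mathcal M=\inf\Big\{x:\ \text{some estimator }\tilde f_n\in\Lambda\text{ has }\sup_{P\in\mathcal P}\mathbb P\big(\mathcal E(\tilde f_n)>x\big)\le\tfrac14\Big\}.$$
The estimators may know $G$, $s$ and $B$. In statements about $\mathcal M$ we write $\varepsilon=\varepsilon_s$ and assume
$$n\le m\le n^D,\qquad 1\le s\le n^{1-1/D}.\tag{12}$$

The next construction supplies the margin with two ingredients. One is a background of density about $h$ that does not depend on $f_0$. The other is a peak $\chi$ at $f_0$ that is too light to be found. Lattice noise is used in [8] for a computational lower bound. Here the lattice produces the approximation error.

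**Lemma 7.** *There is a constant $c_0\in(0,1]$ with the following property. Let $0<\tau\le c_0\sqrt\varepsilon$, $h>0$, $r=\tau/h\le2^n$ and $0\le w\le r$. Let $\omega$ be Lebesgue measure if $w=0$, and $w$ times counting measure on $w\mathbb Z$ otherwise. Let $\chi\ge0$ be even and vanish outside $[-r,r]$, and put $\mu=\int\chi\,d\omega$. Suppose*
$$\mu\le c_0\varepsilon,\qquad\int\chi\log(1+\chi/h)\,d\omega\le c_0\varepsilon,\qquad3hw^2+\mu w\le B^2,$$
*and that for $0\le v\le6Lr$,*
$$g(v)\le\int_{[-v,v]}\chi\,d\omega+\begin{cases}hv\,e^{v/(4r)},&w=0,\\ h(v+w)/2,&w>0.\end{cases}\tag{13}$$
*Then $\mathcal M\ge c\,\tau r$.*

*Proof.* Let $W=3Lr$ and $Q(du)=he^{|u|/r}1\{|u|<W\}\,\omega(du)$. Its total mass is at most $7L\tau e^{3L}$, which tends to zero by (12). For $a$ in the support of $\omega$ with $|a|<W-r$, let
$$P_a=Q+\chi(u-a)\,\omega(du)+p_+\delta_W+p_-\delta_{-W},$$
where $p_\pm$ make $P_a$ a probability with equal mass on the two sides of $a$.

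Let $|\alpha|=r$. Call the covariate regular if $|f_\alpha|\le W-2r$. This has probability at least $1-n^{-3}$. At a regular covariate, let $f_0$ be the point of the support of $\omega$ nearest to $f_\alpha$, and draw $Y$ from $P_{f_0}$. Elsewhere put $Y=f_0=f_\alpha$.

At a regular covariate with $f_0=a$, the conditional risk has slope $P_a\{a\}+2P_a(a,a+v]$ at $a+v$, for $v\ge0$. The slope is one if $a+v\ge W$. Otherwise it is at least the right side of (13). For $w>0$, this follows by counting lattice points. For $w=0$, use Jensen's inequality and the fact that $|u|$ averages at least $v/4$ over any interval of length $v$. The same holds to the left of $a$.

So at every covariate, the conditional excess risk at distance $v$ from $f_0$ is at least $G(v)$ and at least $h\min(v,r)^2/4$. Jensen's inequality gives the margin condition. Since $|f_\alpha-f_0|\le w/2$, we also have
$$\mathcal E(f_\alpha)\le\tfrac w2\big(hw\,\mathbb Ee^{|f_0|/r}+\mu\big)\le3hw^2+\mu w\le B^2 .$$

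Let $P^\circ$ be $Q$ completed by equal atoms $p^\circ\ge1/4$ at $\pm W$. Then $p_++p_-=2p^\circ-\mu$ and $|p_+-p_-|\le Q[-|a|,|a|]\le\tau e^{3|a|/r}$. Using $\log x\le x-1$,
$$\mathrm{KL}(P_a,P^\circ)\le\int\chi\log(1+\chi/h)\,d\omega+C\big(\mu^2+\tau^2e^{6|a|/r}\big).$$
Replace the law of $Y$ at irregular covariates by $P^\circ$. This changes the law of the sample by at most $n^{-2}$ in total variation. The modified sample has divergence at most $Cc_0n\varepsilon$ from a law that does not depend on $\alpha$.

By [12, Lemma 4.14], there are at least $(1+m/2s)^{s/8}\ge e^{cn\varepsilon}$ vectors of length $r$ with $s$ nonzero entries and mutual distances at least $r/\sqrt2$. For any two of them, the functions $f_0$ differ by at least $r$ with probability at least $c$. So the two excess risks of any $f$ add up to at least $chr^2=c\tau r$. For small $c_0$, Fano's inequality shows that every test among these vectors has maximal error probability above $1/4$. ∎

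**Theorem 8.** *Assume the normalization and (12). Then*
$$\mathcal M\ge c\,\big\{B^2+H\big(1/(4\sqrt n)\big)\big\}.$$
*If $B^2\ge n^{-D}$, then also*
$$\mathcal M\ge\frac c{\log n}\ \inf_{c\varepsilon/\log n\,\le\, y\,\le\,\sqrt\varepsilon}\ \frac\varepsilon{y^2}\big\{B^2+H(y)\big\}.$$

*Proof.* Split the covariate space into $2n$ cells of equal probability. Let $Y=f_0=\pm B^2$, with independent random signs on the cells. These laws are in $\mathcal P$, with $f^*=0$. Reversing the signs on all unobserved cells moves $f_0$ by at least $B^2$ in $L_1$. So $\mathcal M\ge B^2/2$.

Next let $\tau=1/(4\sqrt n)$ and $a=H(\tau)/(4\tau)$. Let $Y=\pm a\psi_1$, with probabilities $(1\pm\tau)/2$ in either order. The two samples have divergence at most $3/16$, so total variation distance below $1/3$. Lemma 6 gives $\mathcal M\ge cH(\tau)$.

For the last claim, put
$$\mu=\frac{c_0\varepsilon}{(D+1)\log n},\qquad V=\inf_{\mu\le y\le\sqrt\varepsilon}\frac{B^2+H(y)}{y^2},\qquad h=\frac{12}V,\qquad\tau=\frac{c_0\sqrt\varepsilon}L,$$
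and $r=\tau/h$. We must show $\mathcal M\ge c\tau r$, and by the first claim we may assume $B^2<\tau r$. Let $w>0$ solve $3hw^2+\mu w=B^2$, so that $w\le r$. Take $\chi=(\mu/w)1_{\{0\}}$.

We have $h\ge6\varepsilon\ge\mu$, so $r\le n$. Since $3hw+\mu\le1$, we also have $w\ge B^2\ge n^{-D}$. Hence
$$\int\chi\log(1+\chi/h)\,d\omega\le\mu\log(1+n^D)\le c_0\varepsilon .$$

It remains to check (13). Let $v\le6Lr$ and $y=\min\{g(v),\sqrt\varepsilon\}$. If $y<\mu$, there is nothing to prove. Otherwise (11) gives $Vy^2\le B^2+yv$, so
$$y\le v/V+B/\sqrt V\le\sqrt\varepsilon/2+\tau/\sqrt{12}<\sqrt\varepsilon .$$
Thus $g(v)=y\le v/V+B/\sqrt V$. Finally, $3hw+\mu=B^2/w\ge B\sqrt{3h}=6B/\sqrt V$, so $B/\sqrt V\le\mu+hw/2$. This gives (13), and Lemma 7 applies. ∎

Power margins are the main example. Let $g(x)=\min\{x^{p-1},1/2\}$, with $p>1$, and let $q=p/(p-1)$. Then $H(y)=y^q/q$ for $y\le1/2$, and (1) is of order $B^2+\varepsilon^{q/2}$.

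**Corollary 9.** *For this margin, assume (12) and $B\le1$.*

*(a) If $p\ge2$, then $\mathcal M\asymp B^2+\varepsilon^{q/2}$.*

*(b) If $1<p<2$, $s\ge\sqrt n$ and $B^2\le(\varepsilon/\log n)^{q/2}$, then*
$$\mathcal M\asymp\varepsilon^{q-1}+\varepsilon B^{2-4/q},$$
*and $\hat f_n$ attains this rate.*

*Proof.* The upper bound in (a) is (1). For (b), take $y=\max\{6\kappa^2\varepsilon,B^{2/q}\}$ in Theorem 5. Then $\log n\le\varepsilon/y^2$, and $s\ge\sqrt n$ gives $(\lambda_n\log^2n)^q\le\varepsilon^{q-1}$.

For the lower bounds we use $\mathcal M\ge B^2/2$, and Lemma 7 with $\tau=c_0\sqrt\varepsilon$.

In (a), take $w=0$, $\chi=0$, $r=c\tau^{1/(p-1)}$ and $h=\tau/r$. Condition (13) holds because $x^{p-2}e^{-x/4}$ is bounded, and $\tau r\asymp\varepsilon^{q/2}$.

For the first term in (b), take $w=0$, $b^{p-1}=c\varepsilon$, $h=b^{p-2}$ and
$$\chi(v)=\tfrac{p-1}2|v|^{p-2}1\{|v|\le b\}.$$
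Then $b\le r$, and (13) follows from $v^{p-1}\le\min(v,b)^{p-1}+hv$. By scaling, $\int\chi\log(1+\chi/h)=Cb^{p-1}$. So the lemma applies for small $c$, and $\tau r\asymp\varepsilon^{q-1}$.

For the second term, with $B>0$, take $\chi=0$, $6w^p=B^2$ and $h=2w^{p-2}$. Then (13) holds and $\tau r\asymp\varepsilon B^{2-4/q}$. If $w\le r$ the lemma applies. Otherwise $\tau r=hr^2\le B^2\le2\mathcal M$. ∎

In the range of the corollary, with $B=0$, the minimax rate is therefore
$$\Big(\frac{s\log n}n\Big)^{\max(p,2)/(2p-2)}.$$
For $p=3/2$ and $s=n^{3/4}$, it is $n^{-1/2}$ up to logarithms, whereas (1) gives $n^{-3/8}$. Moreover, for $p<2$ the term $\varepsilon B^{2-4/q}$ can exceed both $B^2$ and the rate at $B=0$ by a power of $n$. The minimax risk is then not a sum of an approximation error and an estimation error.

This gain is out of reach for penalties whose shape does not depend on the responses, even when the support is known.

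**Proposition 10.** *Let $1<p<2$, $m=s\le n$, $\psi\sim N(0,I_s)$ and $Y=f_{\alpha_0}+e$. Here $e$ is symmetric and independent of $\psi$, with $\mathbb P(|e|\le x)=\min\{x^{p-1},1\}$. Let $\mathrm{pen}:\mathbb R^s\to(-\infty,\infty]$ be proper and lower semicontinuous. It may be nonconvex and may depend on the covariates. Then for some $\alpha_0$ with $|\alpha_0|\le n$, the following holds with probability at least $1/3$. For every $\lambda>0$, every minimizer $\hat\alpha$ of $R_n(f_\alpha)+\lambda\,\mathrm{pen}(\alpha)$ has*
$$\mathcal E(f_{\hat\alpha})\ge c\,(s/n)^{q/2}.$$

*Proof.* The power margin holds by Jensen's inequality. Let $\xi=n^{-1}\sum_i\mathrm{sign}(e_i)\psi(X_i)$, which has law $N(0,I_s/n)$. For all $u\in\mathbb R^s$,
$$0\le R_n(f_{\alpha_0+u})-R_n(f_{\alpha_0})+\langle\xi,u\rangle\le\frac2n\sum_i\big(|f_u(X_i)|-|e_i|\big)_+.\tag{14}$$
Let $a^{p-1}=c_1\sqrt{s/n}$, $v=a\xi/|\xi|$ and $\pi(\alpha)=\min_{|u|\le a/4}\mathrm{pen}(\alpha+u)$. Draw $\alpha_0$ from $N(0,(100a)^2I_s)$.

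Given the covariates, $v$ is symmetric and independent of $\alpha_0$. A shift by $v$ changes the law of $\alpha_0$ by at most $0.01$ in total variation. Hence
$$\mathbb P\big(\pi(\alpha_0+v)>\pi(\alpha_0)\big)\le\mathbb P\big(\pi(\alpha_0)>\pi(\alpha_0+v)\big)+0.01 .$$
So $\pi(\alpha_0+v)\le\pi(\alpha_0)$ with probability at least $0.49$.

Let $\alpha_0+v'$ attain $\pi(\alpha_0+v)$. The vector $v'$ does not depend on the $|e_i|$. Conditionally on everything else, the right side of (14) at $u=v'$ has mean at most $2(P_nf_{v'}^2)^{p/2}$. This is at most $Ca^p$ when the design matrix has norm at most $3\sqrt n$, which fails with probability at most $e^{-n/2}$.

For small $c_1$, therefore, with probability at least $0.9$ the right side of (14) at $v'$ is below $a|\xi|/2$ and $|\alpha_0|\le n$. Note that $\langle\xi,v'\rangle\ge3a|\xi|/4$. On both events, $\alpha_0+v'$ has smaller empirical risk than every point within $a/4$ of $\alpha_0$, and no larger penalty. So $|\hat\alpha-\alpha_0|>a/4$, and the margin condition gives the bound. Averaging over $\alpha_0$ finishes the proof. ∎

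Taking $\mathrm{pen}=0$ covers the empirical risk minimizer on the true support. For $\sqrt n\le s\le n^{1-1/D}$, Theorem 5 shows that $\hat f_n$ beats it by a power of $n$.

Finally, the improvement does not follow from boundedness, orthonormality and near equivalence of norms alone. Under those assumptions, the term $H(\sqrt{\varepsilon_s})$ is unavoidable for every normalized margin function, up to logarithmic factors in its argument.

**Proposition 11.** *Let $C\le N\le n/\log n$, and let the covariate be uniform on $\{1,\dots,N\}$. There is an orthonormal system of $m\in[N/2,N]$ functions with $\|\psi_k\|_\infty\le\sqrt{n/\log n}$, and with $\|f\|_2\le C\log N\,\|f\|_1$ on its span, that has the following property. For every normalized $G$ and every estimator $\tilde f_n$, some $P$ satisfies the margin condition, has $f_0$ in the span, and has*
$$\mathbb P\Big(\mathcal E(\tilde f_n)\ge\tfrac1{80}H\big(\tfrac1{10}\sqrt{N/n}\big)\Big)\ge\tfrac12 .$$

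*Proof.* Let $k=\lfloor N/(2\log_2(2N+1))\rfloor$. By the Kashin–Garnaev–Gluskin theorem for sign matrices (see [5]), there is a $k\times N$ matrix $A$ with entries $\pm1$ such that
$$|z|\le C\sqrt{\log(eN/k)/k}\ \sum_j|z_j|,\qquad z\in\ker A .$$
Take an $L_2(P)$-orthonormal basis of $\ker A$. Its elements are bounded by $\sqrt N$, and the norm comparison follows from the display.

On $\{0,1\}^N$, the map $A$ takes at most $(2N+1)^k\le2^{N/2}$ values. So one fibre has at least $2^{N/2}$ points. Hamming balls of radius $N/20$ have at most $2^{0.3N}$ points. The fibre therefore contains a set $\mathcal Z$ of at least $2^{N/5}$ points at mutual Hamming distance at least $N/20$.

Fix $z^\circ\in\mathcal Z$, and let $\tau=\frac1{10}\sqrt{N/n}$ and $a=H(\tau)/(2\tau)$. For $z\in\mathcal Z$, let $Y$ at covariate $j$ take the two values $-az_j^\circ$ and $a(1-z_j^\circ)$, giving probability $(1+\tau)/2$ to $a(z_j-z_j^\circ)$. Then $f_0=a(z-z^\circ)\in\ker A$, and Lemma 6 applies.

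Any two of these samples have divergence at most $3n\tau^2=0.03N$. By Fano's inequality, for some $z$ we have $\|\tilde f_n-f_0\|_1\ge a/40$ with probability at least $1/2$. On that event $\mathcal E(\tilde f_n)\ge\tau a/40=H(\tau)/80$. ∎
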